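# How many estimates must a locally aggregated classifier combine?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiclass classification with Hölder continuous class probabilities under the margin, minimal mass and tail assumptions. A locally aggregated classifier computes $K$ simple estimates at the test point, such as nearest neighbor estimates with $K$ different numbers of neighbors, and predicts from them. The usual choice is $K\asymp\log n$, and the known guarantees lose a logarithmic factor when the smoothness and the margin are unknown. We determine this loss as a function of $K$. For $K$ at least a constant multiple of $\log n$, the best adaptive rate is the minimax rate with the sample size $n$ divided by $1+(\log^2 n)/K$. The lower bound allows any choice of the $K$ neighborhoods and any way of combining them. The upper bound is attained by a stagewise elimination procedure, with constants independent of the number of classes.

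## Introduction

Let $S_n=\{(X_i,Y_i)\}_{i=1}^n$ be an i.i.d. sample from a distribution $\mathcal D$ on $\mathbb R^d\times\{1,\dots,M\}$, and let $\eta_m(x)=\mathbb P(Y=m\mid X=x)$. A classifier $f$ is assessed by its excess risk
$$\mathcal E(f)=\mathbb E_X\big[\max_m\eta_m(X)-\eta_{f(X)}(X)\big].$$

Nearest neighbor rules attain minimax rates for this risk when the number of neighbors is well chosen [9]. In [12], Gadat, Klein and Marteau showed that this number should depend on the test point if the density of $X$ may approach zero. The rule of [20] makes such a choice without knowing the density. The rules of [2, 19] do not need the smoothness either, and their guarantees contain logarithmic factors.

In [18], Puchkin and Spokoiny introduced multiclass spatial stagewise aggregation (MSSA), which builds on [4] and combines $K\asymp\log n$ nearest neighbor estimates. Their bound is the minimax rate with $n$ replaced by $n/(M^3\log^2n)$, or by $n/(M^3\log n)$ if the density is bounded away from zero. They interpret the logarithm as a payment for adaptation. They also stress that MSSA is *local*: the way the estimates are combined at $x$ is decided from their values at $x$. Global aggregation, which uses a validation sample, is known to adapt with no payment in other classification models [14].

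This raises two questions. Is the logarithm forced by local aggregation? Can it be reduced by aggregating more estimates? A geometric grid of $\log n$ neighborhoods already contains a nearly optimal one, so further estimates may seem useless. We show that the payment is, up to constants,
$$\Lambda=1+\frac{\log^2n}{K}.\tag{1}$$

Informally, the reason is as follows. A rule that performs well for smooth distributions needs a log-likelihood ratio of order $\log n$ before it may believe in fine structure. This structure may occur at any of about $\log n$ scales, and at some scale only $K/\log n$ of the statistics are informative. Each of them must then carry information of order $(\log^2n)/K$.

The closest earlier results concern quadratic loss in Gaussian models. Block thresholding removes the logarithm of term-by-term wavelet thresholding [13], and Cai [6] found its rate for a given block size. In [7], he proved that coordinatewise rules cannot adapt and bounded the number of coordinates that must be pooled; see also [8]. These works suggest the count of $\log n$ scales times $\log n$ coefficients. However, they concern the coordinates of a fixed basis, whereas our rules may choose new statistics at each test point and may try to serve many scales with one statistic. Moreover, a bound on quadratic loss does not give the optimal classification rate under the margin condition, so the upper bound needs a different argument.

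Our contributions are the following:

- we prove that every local aggregator of $K$ estimates pays at least the factor (1), so that one logarithm in the bound for MSSA is unavoidable;
- we extend the lower bound to $K$ arbitrary weighted sums of the labels, observed with finite precision;
- we construct an aggregator that pays only (1), with no dependence on $M$. Thus an order of $\log^2n$ estimates is necessary and sufficient for local adaptation without loss.

Section 1 contains the assumptions and the definition of a local aggregator. Section 2 describes the procedure, and Section 3 states the results. The two theorems are proved in Appendices A and B, and the auxiliary lemmas in Appendix C.

## 1. Preliminaries and notations

Let $P$ be the distribution of $X$, let $p$ be its Lebesgue density, and put $\eta=(\eta_1,\dots,\eta_M)$. For $y\in\mathbb R^M$, let $\operatorname{gap}(y)$ be the difference between its two largest coordinates. This function is 2-Lipschitz with respect to $\|\cdot\|_\infty$. Put $g(x)=\operatorname{gap}(\eta(x))$. We use the smoothness, margin, minimal mass and tail assumptions of [12, 18]:
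$$\|\eta(x)-\eta(x')\|_\infty\le L\|x-x'\|^\alpha\quad\text{whenever }p(x),p(x')>0,\tag{A1}$$
$$P(g(X)<t)\le Bt^\beta\quad\text{for }t>0,\tag{A2}$$
$$P(B(x,r))\ge\varkappa\, p(x)r^d\quad\text{for all }x\text{ and }0<r\le r_0,\tag{A3}$$
$$P(p(X)<t)\le(C_0t)^q\quad\text{for }t>0.\tag{A4}$$
Here $B(x,r)$ is the Euclidean ball and $q\in(0,\infty]$. For $q=\infty$, (A4) means that $p(X)\ge1/C_0$ almost surely.

We fix $d,q,L,B,\varkappa,r_0,C_0$ and write $\mathcal P(\alpha,\beta)$ for the class of distributions satisfying (A1)–(A4). The exponent of the minimax rate [1, 12] is
$$\gamma=\gamma(\alpha,\beta)=\frac{\alpha(1+\beta)}{\alpha\beta/q+2\alpha+d}.$$
It is strictly increasing in $\alpha$. The unknown pair $(\alpha,\beta)$ belongs to a compact set $\Theta\subset(0,1]\times[0,\infty)$. The constants in $\lesssim$ and $\asymp$ may depend on $\Theta$ and on the fixed parameters, but not on $n$, $K$ or $M$. We call $(X_1,\dots,X_n)$ the design.

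**Definition 1.1.** A *local aggregator of size $K$* is a classifier of the following form. Given a test point $x$ and the design, it selects disjoint, possibly empty, groups $I_1,\dots,I_K\subset\{1,\dots,n\}$. Its prediction at $x$ is a measurable, possibly randomized, function of $x$, the design and the counts
$$\sum_{i\in I_k}\mathbb 1(Y_i=m),\qquad 1\le k\le K,\quad 1\le m\le M.$$

A family of $K$ sets, any two of which are nested or disjoint, splits into at most $K$ disjoint groups. Hence every function of $K$ ordinary nearest neighbor estimates at $x$ is a local aggregator of size $K$. The groups need not be close to $x$.

Weighted estimates require a limit on precision, because a single sum with weights $2^{-i}$ encodes all the labels.

**Definition 1.2.** A *weighted local aggregator of size $K$* selects, given $x$ and the design, a real $K\times n$ matrix $W=(w_{ki})$ whose rows have unit Euclidean norm. In place of the counts it observes
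$$\sum_{i}w_{ki}\mathbb 1(Y_i=m)+\varepsilon_n\xi_{km},$$
where the $\xi_{km}$ are independent standard normal variables and $\varepsilon_n=e^{-\sqrt{\log n}}$.

## 2. The algorithm

A *cell of level $j$* is a half-open dyadic cube of side $2^{-j}$. We denote by $Q_j=Q_j(x)$ the one containing $x$. For a cell $Q$, let $N_Q$ be the number of design points in it and $\widetilde\eta_Q\in\mathbb R^M$ the vector of their class frequencies, with $\widetilde\eta_Q=0$ if $N_Q=0$. For an integer $\rho\ge1$, the *block* $\mathcal B(Q,\rho)$ consists of the $(2\rho+1)^d$ cells of the same level that form a cube centered at $Q$.

Put $J=\lceil\log_2n\rceil$. The procedure has one parameter $z\in[1,J+1]$. Define the radii, critical values and weights
$$\rho_i=\Big\lceil\Big(\frac{i+1}z\Big)^{1/d}\Big\rceil,\qquad \mathfrak z_i=24\cdot7^d\,z\rho_i^d,\qquad w(Q,Q')=\frac{N_{Q'}^2}{\max(N_Q,N_{Q'},1)}.$$
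For $0\le k\le J$, let $\tau_k$ be the smallest $\tau\ge0$ such that
$$\sum_{Q'\in\mathcal B(Q_{k+i},\,3\rho_i)}w(Q_{k+i},Q')\big(\|\widetilde\eta_{Q'}-\widetilde\eta_{Q_k}\|_\infty-\tau\big)_+^2\le\mathfrak z_i\quad\text{for all }0\le i\le J-k.\tag{2}$$
Thus $\tau_k$ measures the disagreement between the estimate of level $k$ and the finer estimates near $x$. A class $m$ is *rejected at level $k$* if
$$\max_{1\le l\le M}\widetilde\eta_{Q_k,l}-\widetilde\eta_{Q_k,m}>32\,\tau_k.$$

**Algorithm 2.1 (stagewise elimination).**

1. Put $\mathcal M_{-1}=\{1,\dots,M\}$.
2. For $k=0,\dots,J$, obtain $\mathcal M_k$ from $\mathcal M_{k-1}$ by removing the classes rejected at level $k$. If $\mathcal M_k$ is empty, stop and return a class $m\in\mathcal M_{k-1}$ with the largest $\widetilde\eta_{Q_k,m}$.
3. If the loop has not stopped, return any element of $\mathcal M_J$.

At each level the algorithm uses at most $(7\rho_J)^d\le14^d(J+1)/z$ cells. Dyadic cells are nested or disjoint, so it is a local aggregator of size at most $14^d(J+1)^2/z$.

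Critical values that grow linearly with the difference of levels appear in [16]. Pooling adjacent cells is the idea of block thresholding [6, 13].

## 3. Theoretical properties of local aggregation

### 3.1. Main results

With $\Lambda$ given by (1), define the normalized risk
$$\mathcal R_{n,K}(\widehat f)=\sup_{(\alpha,\beta)\in\Theta}\ \sup_{\mathcal D\in\mathcal P(\alpha,\beta)}\Big(\frac n\Lambda\Big)^{\gamma(\alpha,\beta)}\,\mathbb E_{S_n}\mathcal E(\widehat f).$$

**Theorem 3.1.** *Suppose that $\Theta$ has an interior point with $\alpha\beta<1$. Let $r_0\le1$, and let $B$, $C_0$ and $1/\varkappa$ be large enough in terms of $d,q,L,\Theta$. Then there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, $M\ge2$ and $K\ge1$, every local aggregator $\widehat f$ of size $K$, weighted or not, satisfies*
$$\mathcal R_{n,K}(\widehat f)\ge c.$$

**Theorem 3.2.** *Suppose that $\gamma<\min(1,q)$ on $\Theta$. Let $n\ge2$, $M\ge2$ and $K\ge14^d(J+1)$. Then Algorithm 2.1 with $z=\max\{1,14^d(J+1)^2/K\}$ is a local aggregator of size $K$, and*
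$$\mathcal R_{n,K}(\widehat f)\lesssim1.$$

When both theorems apply, the optimal adaptive rate for local aggregators of size $K$ is
$$\left(\frac{1+(\log^2n)/K}{n}\right)^{\frac{\alpha(1+\beta)}{\alpha\beta/q+2\alpha+d}},$$
whatever the number of classes. The algorithm uses none of the parameters in (A1)–(A4).

We comment on the conditions. The inequality $\gamma<q$ is equivalent to $q>\alpha/(2\alpha+d)$, which is also assumed in [18]. The inequality $\gamma<1$ means $\alpha\beta(1-1/q)<\alpha+d$, and it holds whenever $\alpha\beta\le d$ or $q\le1$. Up to its endpoint, $\alpha\beta<1$ is the range in which the decision boundary can cross the interior of the support; see [1].

Theorem 3.1 concerns adaptation that is uniform over $\Theta$, so the unfavorable pair $(\alpha,\beta)$ may depend on the rule and on $n$. We do not claim the lower bound for sets $\Theta$ contained in $\{\alpha\beta\ge1\}$, nor its sharpness for $K=o(\log n)$. The numerical constants in the algorithm are chosen for the proof and have not been tuned experimentally.

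### 3.2. Comparison with MSSA and other adaptive rules

Consider MSSA with the rectangular kernel and any critical values that do not depend on the training labels. It is a local aggregator of size $O(\log n)$. By Theorem 3.1, neither it nor any other combination of the same estimates can improve on $(\log n/n)^\gamma$ uniformly over $\Theta$. For a density bounded away from zero, the power of the logarithm in [18] is therefore exact.

For a general density, the bound in [18] is $(M^3\log^2n/n)^\gamma$. Theorem 3.2 gives $(\log n/n)^\gamma$ with the same order of $K$, and $n^{-\gamma}$ with $K\asymp\log^2n$.

The rules of [2, 19] scan all numbers of neighbors, and cross-validation reads the validation labels one by one. These methods have size of order $n$ in the sense of Definition 1.1, so Theorem 3.1 gives only the usual minimax bound for them.

## Appendix A. Proof of Theorem 3.1

We first construct perturbations at about $\log n$ scales over one common design distribution. We then show that $K$ statistics carry little information about one of these scales, and finish by a change of measure. The bump construction follows the pattern of [1], and the change of measure that of [5, 15]. A trace bound plays a similar role under communication constraints in [3].

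Only classes 1 and 2 will have positive probability. We code them as $+1$ and $-1$ and put $\mu=\eta_1-\eta_2$, so that $g=|\mu|$.

### A.1. Step 1: distributions with a common design

Take an interior point $(\alpha_*,\beta_*)$ of $\Theta$ with $\alpha_*\beta_*<1$, and put
$$\omega=\frac{\alpha_*\beta_*}{2\alpha_*+d},\qquad \beta(\alpha)=\frac{\omega(2\alpha+d)}\alpha.$$
Choose a nondegenerate closed interval $I\ni\alpha_*$ and a number $\bar\alpha>\max I$ such that, for all $\alpha\in I$, the pairs $(\alpha,\beta(\alpha))$ and $(\bar\alpha,\beta(\alpha))$ belong to $\Theta$ and $\bar\alpha\beta(\alpha)\le1$.

Let $z$ satisfy $1\lesssim z\lesssim\log^2n$; it is chosen in Steps 3 and 4. Put $v_0=(z/n)^{1/(1/q+1/\omega)}$. For $\alpha\in I$, put
$$\beta=\beta(\alpha),\qquad h=v_0^{1/(\omega(2\alpha+d))},\qquad\Delta=h^\alpha.$$
Then
$$\Delta^\beta=v_0,\qquad nv_0^{1/q}h^d\Delta^2=z,\qquad\Delta v_0=(z/n)^{\gamma(\alpha,\beta)}.\tag{3}$$
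Let $\mathcal H$ be the set of those values of $h$ that are powers of two. For large $n$, we have $|\mathcal H|\asymp\log n$ and $\Delta\le\bar\Delta:=n^{-b}$ for some fixed $b>0$. Each $h\in\mathcal H$ determines its own $\alpha$, $\beta$ and $\Delta$.

*The design.* Let $T=[0,v_0^{(1-1/q)/d}]^d$. Define the support and a function $v$ on it as follows.

- If $q>1$, the support is $[0,1]^d$ and $v(x)=\max\{v_0,\|x\|_\infty^{d/(1-1/q)}\}$.
- If $q\le1$, the support is $T\cup[-2,-1]^d$, with $v=v_0$ on $T$ and $v=1$ on the other cube.

On the support put $p=v^{1/q}/Z$, where the normalizing constant satisfies $Z\asymp1$. This density does not depend on $h$. In both cases
$$v=v_0\text{ on }T,\qquad P(T)=v_0/Z,\qquad P(v(X)\le t)\lesssim t.$$
The last bound gives (A4) for finite $q$, and for $q=\infty$ we have $p=1$.

For $q\le1$, (A3) holds because $p$ is constant on each of two cubes of side at least one. For $q>1$, consider the cube with vertex $x$ and side $r/(4\sqrt d)$ that extends upwards in the coordinates with $x_i\le1/2$ and downwards in the others. It lies in $B(x,r)\cap[0,1]^d$. Its points satisfy $y_i\ge x_i/2$, so $p(y)\gtrsim p(x)$, and (A3) follows.

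*The labels.* Put
$$\chi(t)=\tfrac12\big(1+\operatorname{sgn}(t)\min(1,|t|)^{\bar\alpha}\big),\qquad\phi(x)=\chi(2-12\|x\|_\infty),$$
$$\psi(x)=\phi(x-\tfrac14\mathbf 1)-\phi(x-\tfrac34\mathbf 1),$$
where $\mathbf 1=(1,\dots,1)$. The function $\psi$ is $\bar\alpha$-Hölder, is supported in $[0,1]^d$, has integral zero and satisfies $|\psi|\le1$. It takes each of the values $\pm1$ on a set of volume $6^{-d}$. Moreover,
$$\operatorname{vol}\big\{x\in[0,1]^d:\big||\psi(x)|-\tfrac12\big|<t\big\}\lesssim\min(1,t)^{1/\bar\alpha}\le t^\beta.\tag{4}$$

Let $\mathcal Q_h$ be the set of cells of side $h$ contained in $T$. The side of $T$ is at least $h^{\alpha\beta/d}$, and $\alpha\beta\le\max I/\bar\alpha<1$. Hence these cells cover at least half of $T$ for large $n$. Let $\psi_Q$ be the copy of $\psi$ translated and dilated to $Q$. For $\sigma\in\{\pm1\}^{\mathcal Q_h}$ and a small constant $\lambda\le1/3$, define
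$$\Psi_\sigma=\sum_{Q\in\mathcal Q_h}\sigma_Q\psi_Q,\qquad\mu_0=-\frac\lambda2v^{1/\beta},\qquad\mu_\sigma=\mu_0+\lambda\Delta\Psi_\sigma.$$
Both $\mu_0$ and $\mu_\sigma$ take values in $[-1/2,1/2]$.

The function $v^{1/\beta}$ is $\bar\alpha$-Hölder with a bounded constant. For $q>1$ this follows from $d/(\beta(1-1/q))\ge\bar\alpha$, and for $q\le1$ from the separation of the two cubes. Being bounded, it is also $\alpha$-Hölder. Further,
$$\Delta|\Psi_\sigma(x)-\Psi_\sigma(y)|\lesssim h^\alpha\min(1,\|x-y\|/h)^{\bar\alpha}\le\|x-y\|^\alpha.$$

For the margin, we have $P(|\mu_0|<t)\lesssim(t/\lambda)^\beta$. On $T$, $\mu_\sigma=\lambda\Delta(\Psi_\sigma-1/2)$, so (3) and (4) give
$$P(T\cap\{|\mu_\sigma|<t\})\lesssim v_0\Big(\frac t{\lambda\Delta}\Big)^\beta=(t/\lambda)^\beta.$$
We fix $\lambda$ small enough in terms of $L$ and then take $B$ large. Then $\mu_0$ defines a distribution in $\mathcal P(\bar\alpha,\beta)$, and every $\mu_\sigma$ defines a distribution in $\mathcal P(\alpha,\beta)$.

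### A.2. Step 2: a Bessel inequality across the scales

Call the design *regular* if, for all $Q\in\bigcup_{h\in\mathcal H}\mathcal Q_h$,
$$N_Q\le2nP(Q),\qquad\Big|\sum_i\psi_Q(X_i)\Big|\le\frac{nP(Q)}{\log n}.$$
By (3), $nP(Q)=z/(Z\Delta^2)\gtrsim n^{2b}$, and there are $O(n\log n)$ cells. Also $\mathbb E\psi_Q(X)=0$, since $p$ is constant on $T$. Bernstein's inequality and the union bound show that the design is regular with probability tending to one.

Put $a_Q=(\psi_Q(X_i))_{i\le n}/\sqrt{nP(Q)}\in\mathbb R^n$. Vectors of disjoint cells are orthogonal. Suppose that $Q'\subset Q$ have sides $h'\le h$. The oscillation of $\psi_Q$ on $Q'$ is $O((h'/h)^{\bar\alpha})$, so for a regular design
$$|\langle a_Q,a_{Q'}\rangle|\lesssim\sqrt{\frac{P(Q')}{P(Q)}}\left(\frac1{\log n}+\Big(\frac{h'}h\Big)^{\bar\alpha}\right).$$
Summing over the ancestors and descendants of $Q$, level by level, gives
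$$\sum_{Q'}|\langle a_Q,a_{Q'}\rangle|\sqrt{P(Q')}\lesssim\sqrt{P(Q)}\Big(\frac{|\mathcal H|}{\log n}+\sum_{i\ge0}2^{-i\bar\alpha}\Big)\lesssim\sqrt{P(Q)}.$$
By Schur's test, the Gram matrix of the vectors $a_Q$ has bounded operator norm. Hence $\sum_Q\langle e,a_Q\rangle^2\lesssim1$ for each unit vector $e$. Let $V\subset\mathbb R^n$ be any subspace of dimension at most $K$, with orthogonal projector $\Pi_V$. Summing over an orthonormal basis of $V$, we obtain
$$\sum_{h\in\mathcal H}\sum_{Q\in\mathcal Q_h}\|\Pi_Va_Q\|^2\lesssim K.\tag{5}$$

### A.3. Step 3: the case $K\le\log^2n$

Take $z=c_1(\log^2n)/K\asymp\Lambda$, with $c_1$ specified below. We may assume that $\mathcal R_{n,K}(\widehat f)\le1$.

Let $x$ be uniform on $T$ and independent of the design. Lemma C.1 provides a subspace $V$ that depends on $x$, the design and $\bar\Delta$, but not on $h$. By (5), there is $h\in\mathcal H$ such that
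$$\mathbb E\Big[\mathbb 1(\text{regular})\sum_{Q\in\mathcal Q_h}\|\Pi_Va_Q\|^2\Big]\lesssim\frac K{\log n}.$$
Fix this $h$ and draw $\sigma$ uniformly, independently of $x$ and the design. By (3),
$$\delta:=\big(\mu_\sigma(X_i)-\mu_0(X_i)\big)_{i\le n}=\lambda\sqrt{z/Z}\sum_{Q\in\mathcal Q_h}\sigma_Qa_Q.$$
Let $U$ be the event that the design is regular and $\Psi_\sigma(x)=1$. Its probability is at least $6^{-d}/4$. Bounding $\mathbb 1_U$ by $\mathbb 1(\text{regular})$ and averaging over the signs, we get
$$\mathbb E\big[\|\Pi_V\delta\|^2\mid U\big]\le C_1\frac{zK}{\log n}=C_1c_1\log n.\tag{6}$$

Given $x$, the design and $\sigma$, let $p_0$ and $p_1$ be the probabilities of predicting class 1 under $\mu_0$ and $\mu_\sigma$, respectively. Under $\mu_0$, this prediction costs $\lambda\Delta/2$ on $T$. Since $\mu_0$ belongs to the smoother class, (3) gives
$$\mathbb Ep_0\lesssim\frac{(\Lambda/n)^{\gamma(\bar\alpha,\beta)}}{(z/n)^{\gamma(\alpha,\beta)}}.$$
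This bound decays polynomially in $n$, because $\gamma(\bar\alpha,\beta)-\gamma(\alpha,\beta)$ is bounded away from zero.

Let $\widetilde p_0,\widetilde p_1$ be the numbers from Lemma C.1, and put $\bar p_e=\mathbb E[\widetilde p_e\mid U]$. The approximation error in that lemma also decays polynomially. Hence $\bar p_0\le n^{-b'}$ for some $b'>0$ and large $n$. Neither $b'$ nor $C_1$ depends on $c_1$, once $n$ is large enough.

Write $\mathcal K$ for the Kullback–Leibler divergence between Bernoulli distributions. Its joint convexity, Lemma C.1 and (6) give
$$\bar p_1\,b'\log n-\log2\le\mathcal K(\bar p_1,\bar p_0)\le C_1c_1\log n.$$
With $c_1=b'/(4C_1)$, we obtain $\mathbb E[p_1\mid U]\le1/2$ for large $n$.

On $U$ we have $\mu_\sigma(x)=\lambda\Delta/2$, so any prediction other than class 1 costs at least $\lambda\Delta/2$. The excess risk, averaged over $\sigma$, is therefore at least
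$$\frac{\lambda\Delta}4P(T)\,\mathbb P(U)\gtrsim\Delta v_0\asymp(\Lambda/n)^{\gamma(\alpha,\beta)}.$$

### A.4. Step 4: the case $K>\log^2n$

Now $\Lambda\le2$, and Assouad's argument applies to any classifier. Let $z$ be a small constant and fix any $h\in\mathcal H$. If $\sigma$ and $\sigma'$ differ only at $Q$, the Kullback–Leibler divergence between the two laws of $S_n$ is $O(nP(Q)\Delta^2)=O(z)$. By Pinsker's inequality, their total variation distance is at most $1/2$ for small $z$.

At a point with $|\psi_Q(x)|=1$, the two Bayes labels differ and both gaps are at least $\lambda\Delta/2$. The average of the two error probabilities at such a point is at least $1/4$. Averaging over $\sigma$ and integrating over $x$ gives an excess risk $\gtrsim\Delta v_0\asymp n^{-\gamma}$. ∎

## Appendix B. Proof of Theorem 3.2

We show that a mistake is caused either by noise or by a cell that differs from almost all the cells around it. We then bound the probability mass affected by each cause. Since $z\asymp\Lambda$, it suffices to prove that $\mathbb E_{S_n}\mathcal E(\widehat f)\lesssim(z/n)^\gamma$. We may assume that $n$ is large.

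### B.1. Step 1: scales and cell measures

Cells of probability zero are ignored throughout. For a cell $Q$, put
$$\pi_Q=\frac{P(Q)}{\operatorname{vol}Q},\qquad\bar\eta_Q=\mathbb E[\eta(X)\mid X\in Q],\qquad g_Q=\operatorname{gap}(\bar\eta_Q),\qquad\xi_Q=\|\widetilde\eta_Q-\bar\eta_Q\|_\infty.$$
Given the counts $N_Q$ of one level, the variables $\xi_Q$ of that level are independent. A class frequency is a difference of two values of an empirical distribution function. The inequality $\mathbb P(\sup|F_N-F|>y)\le2e^{-2Ny^2}$ of [17] therefore gives
$$\mathbb P(\xi_Q>y\mid N_Q)\le2e^{-N_Qy^2/2},\qquad\mathbb E\big[e^{N_Q\xi_Q^2/4}\mid N_Q\big]\le3.\tag{7}$$

Put $\epsilon=1/256$. For $0<s\le4$, let $k(s)$ be the smallest integer $k\ge0$ such that
$$L(4\sqrt d\,2^{-k})^\alpha\le\epsilon s,\qquad(k+1)2^{-k}\le r_0.$$
Then $k(\cdot)$ is nonincreasing, $2^{-k(s)}\asymp s^{1/\alpha}$, and $k(s)-k(2s)\lesssim1$. Since $\rho_i\le i+1$, the block $\mathcal B(Q_{k+i}(x),3\rho_i)$ lies within sup-distance $4\cdot2^{-k}$ of $x$. Hence, if $p(x)>0$,
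$$\|\bar\eta_{Q'}-\eta(x)\|_\infty\le\epsilon s\quad\text{for all }i\ge0\text{ and }Q'\in\mathcal B(Q_{k(s)+i}(x),3\rho_i).\tag{8}$$

Fix $\theta$ with $\max_\Theta\gamma<\theta<\min(1,q)$. Put $a=1-\theta$ and $\beta'=\beta(1-\theta/q)$. On the cells of each level, define the measure $\nu(Q)=\pi_Q^a\operatorname{vol}Q$. For every $u>0$,
$$\min\{P(Q),\,u\operatorname{vol}Q\}\le u^\theta\nu(Q).\tag{9}$$
Suppose that $Q$ has side $h$ and $\rho h\le r_0$. Jensen's inequality and Lemma C.2, applied at a point of $Q$ with $p\ge\pi_Q$, give
$$\nu(\mathcal B(Q,\rho))\ge\int_{\mathcal B(Q,\rho)}p^a\ge c_a\pi_Q^a(\rho h)^d.\tag{10}$$
Integrating the tail bound (A4) shows that, for every measurable set $G$,
$$\int_Gp^a=\mathbb E\big[\mathbb 1_G(X)\,p(X)^{-\theta}\big]\lesssim P(G)^{1-\theta/q}.$$

Now let $s\le2$ and $y\ge s$, and consider a cell $Q$ of level $j\ge k(2s)$ with $g_Q<y$. Then $g<2y$ on $\mathcal B(Q,1)\cap\{p>0\}$. These blocks overlap at most $3^d$ times, so (10) with $\rho=1$ and (A2) yield
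$$\nu\{Q\text{ of level }j:\ g_Q<y\}\lesssim y^{\beta'}.\tag{11}$$

Finally, let $t_0$ be a power of two with $t_0\asymp(z/n)^{\gamma/(1+\beta)}$. Then $2^{-k(t_0)}\gtrsim n^{-1/(2\alpha+d)}$, so $k(t_0)\le J$ for large $n$. Below, $s$ and $t$ are powers of two in $[t_0,2]$, and
$$u_s=\frac z{ns^{2+d/\alpha}},\qquad\text{so that}\qquad\frac z{ns^2}\asymp u_s2^{-dk(s)}.\tag{12}$$

### B.2. Step 2: the causes of a mistake

Call a cell $Q$ of level $k(s)$ *$s$-exceptional* if $g_Q<3s$ and there are an integer $1\le\rho\le k(s)+1$ and a vector $\vartheta\in\mathbb R^M$ such that
$$\frac{3s}8<\|\bar\eta_Q-\vartheta\|_\infty<2s,\qquad\sum_{Q'\in\mathcal B(Q,3\rho)}w(Q,Q')\Big(\|\widetilde\eta_{Q'}-\vartheta\|_\infty-\frac s{16}\Big)_+^2\le24\cdot7^dz\rho^d.\tag{13}$$
Define three random subsets of $\{x:p(x)>0,\ g(x)<2s\}$.

- $E_s^1$ consists of the points with $\xi_{Q_j(x)}>\epsilon s$ for some $k(2s)\le j\le k(s)$.
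- $E_s^2$ consists of the points for which, for some $i\ge0$ and $Q=Q_{k(s)+i}(x)$,
$$S_Q:=\sum_{Q'\in\mathcal B(Q,3\rho_i)}w(Q,Q')(\xi_{Q'}-\epsilon s)_+^2>\mathfrak z_i.$$
- $E_s^3$ consists of the points for which $Q_{k(s)}(x)$ is $s$-exceptional.

Let $E_s$ be their union, and let $\ell(x)=\max_m\eta_m(x)-\eta_{\widehat f(x)}(x)$.

**Lemma B.1.** *If $p(x)>0$ and $t\le\ell(x)<2t$, then $x\in E_s$ for some $s\ge t$.*

*Proof.* Write $\widehat m=\widehat f(x)$ and let $m^*$ maximize $\eta_m(x)$. Note that $g(x)\le\ell(x)<2t$. We may assume that $x\notin E^1_t\cup E_t^2$.

By (8), every cell $Q'$ appearing in (2) at level $k(t)$ satisfies
$$\|\widetilde\eta_{Q'}-\widetilde\eta_{Q_{k(t)}}\|_\infty\le\xi_{Q'}+3\epsilon t.$$
Hence $\tau_{k(t)}\le4\epsilon t=t/64$. Also $\|\widetilde\eta_{Q_{k(t)}}-\eta(x)\|_\infty\le2\epsilon t$, so the frequency of $\widehat m$ is below the largest frequency by at least $t-4\epsilon t>t/2$. Thus $\widehat m$ is rejected at level $k(t)$. Since it was returned, the loop stopped at some level $\widehat k\le k(t)$.

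Let $k\le\widehat k$ be the first level at which $m^*$ is rejected. Then $\widetilde\eta_{Q_k,\widehat m}\ge\widetilde\eta_{Q_k,m^*}$. For $k<\widehat k$, this holds because $\widehat m$ is not rejected at level $k$. For $k=\widehat k$, it follows from the stopping rule.

Put $D=\|\widetilde\eta_{Q_k}-\eta(x)\|_\infty\le1$. The last inequality gives $t\le2D$, and the rejection of $m^*$ gives $32\tau_k<2D$. Let $s$ be the power of two with $s\le2D<2s$. Then $t\le s\le2$ and $\tau_k<s/16$.

If $k\le k(s)$, apply (2) with $i=k(s)-k$. Together with (8), it shows that $Q_{k(s)}(x)$ is $s$-exceptional with $\rho=\rho_i$ and $\vartheta=\widetilde\eta_{Q_k}$.

If $k>k(s)$, then (8) gives $\xi_{Q_k}\ge s/2-\epsilon s>\epsilon s$. Since $k\le k(t)$, there is a power of two $s'\in[t,s)$ with $k(2s')<k\le k(s')$. Then $x\in E_{s'}^1$. ∎

In the next two steps we fix $s$, write $u=u_s$, and prove that
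$$\mathbb E_{S_n}P(E_s)\lesssim u^\theta s^{\beta'}.\tag{14}$$

### B.3. Step 3: mistakes caused by noise

Since $N_Q$ is binomial, (7) gives $\mathbb P(\xi_Q>\epsilon s)\le2e^{-cnP(Q)s^2}$. For a cell of level between $k(2s)$ and $k(s)$, (9) and (12) imply
$$P(Q)\,\mathbb P(\xi_Q>\epsilon s)\lesssim\min\Big\{P(Q),\frac1{ns^2}\Big\}\lesssim u^\theta\nu(Q).$$
Only cells with $g_Q<3s$ can meet $E_s^1$, and there are $O(1)$ levels. So (11) gives the bound (14) for $E_s^1$.

Next, let $Q$ have level $k(s)+i$. Put $\zeta_{Q'}=N_{Q'}\xi_{Q'}^2$ and $\zeta=\sum_{Q'\in\mathcal B(Q,3\rho_i)}\zeta_{Q'}$. A nonzero term of $S_Q$ has $N_{Q'}\le\zeta_{Q'}/(\epsilon s)^2$. By the definition of the weights,
$$S_Q\le\zeta,\qquad N_Q(\epsilon s)^2S_Q\le\zeta^2.$$
If $S_Q>\mathfrak z_i\ge1$, it follows that $\zeta>\mathfrak z_i$ and $(N_Q+1)(\epsilon s)^2\le2\zeta^2$. Therefore
$$\mathbb 1(S_Q>\mathfrak z_i)\lesssim\frac{\zeta^2\,\mathbb 1(\zeta>\mathfrak z_i)}{(N_Q+1)s^2}\lesssim\frac{e^{\zeta/4-\mathfrak z_i/8}}{(N_Q+1)s^2}.$$
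Given the counts, (7) bounds the expectation of the last numerator by
$$3^{(7\rho_i)^d}e^{-\mathfrak z_i/8}\le e^{-7^dz\rho_i^d}\le e^{-d(i+1)}.$$
Using $\mathbb E(N_Q+1)^{-1}\le1/(nP(Q))$, we obtain
$$P(Q)\,\mathbb P(S_Q>\mathfrak z_i)\lesssim\frac{e^{-di}}{ns^2}.$$
A cell $Q^\circ$ of level $k(s)$ has $2^{di}$ subcells of level $k(s)+i$. Summing over them and over $i$ gives
$$\mathbb E_{S_n}P(E_s^2\cap Q^\circ)\lesssim\min\Big\{P(Q^\circ),\frac1{ns^2}\Big\}\lesssim u^\theta\nu(Q^\circ).$$
Applying (11) again gives the bound (14) for $E_s^2$.

### B.4. Step 4: exceptional cells

All cells in this step have level $k(s)$ and side $h=2^{-k(s)}$. Fix $\pi\ge u$, and let $\mathcal S_\pi$ be the finite set of $s$-exceptional cells with $\pi\le\pi_Q<2\pi$. For each of them, fix $\rho_Q$ and $\vartheta_Q$ as in (13). Note that $\rho_Qh\le r_0$.

Choose $\kappa\in(0,1]$ with $3^d\kappa^a\le c_a/2$, and call a cell $Q'$ *heavy* if $\pi_{Q'}\ge\kappa\pi$. By (10), for $Q\in\mathcal S_\pi$,
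$$\nu\{\text{heavy cells of }\mathcal B(Q,\rho_Q)\}\ge\tfrac12c_a\pi^a(\rho_Qh)^d.\tag{15}$$
Call a heavy cell *typical* if
$$\tfrac12nP(Q')\le N_{Q'}\le2nP(Q'),\qquad\xi_{Q'}\le\epsilon\max(s,g_{Q'}).$$
Let $\mathcal A$ be the set of the other heavy cells, and let $\nu_*$ be the restriction of $\nu$ to the typical cells.

*Atypical cells.* By the Chernoff bound, (7) and (12), a heavy cell belongs to $\mathcal A$ with probability at most $4\exp\{-c(\pi/u)\max(1,g_{Q'}/s)^2\}$. Grouping the cells by the dyadic size of $g_{Q'}$ and using (11), we get
$$\mathbb E_{S_n}\nu(\mathcal A)\lesssim\sum_{l\ge0}(2^ls)^{\beta'}e^{-c4^l\pi/u}\lesssim\frac u\pi s^{\beta'}.\tag{16}$$

Consider the cells $Q\in\mathcal S_\pi$ for which
$$\nu(\mathcal A\cap\mathcal B(Q,\rho_Q))\ge\tfrac14c_a\pi^a(\rho_Qh)^d.$$
The greedy selection described before Lemma C.3 gives disjoint blocks among theirs, with radii $\rho^{(1)},\rho^{(2)},\dots$, whose triples cover these cells. Their total $\nu$-measure is thus at most
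$$(2\pi)^a\sum_l(7\rho^{(l)}h)^d\lesssim\nu(\mathcal A).$$
Remove these cells, and those of $\mathcal A$, from $\mathcal S_\pi$. Denote the remainder by $\mathcal S'_\pi$. By (15), every $Q\in\mathcal S'_\pi$ is typical and satisfies
$$\nu_*(\mathcal B(Q,\rho_Q))\ge\tfrac14c_a\pi^a(\rho_Qh)^d.\tag{17}$$

*The remaining cells.* Let $Q\in\mathcal S'_\pi$, let $Q'$ be typical, and put $y=\|\bar\eta_{Q'}-\vartheta_Q\|_\infty$. Since $N_{Q'}/N_Q\ge\kappa/8$,
$$w(Q,Q')\gtrsim nP(Q')\gtrsim n\pi^\theta\nu(Q').$$
The Lipschitz property of the gap and (13) give
$$g_{Q'}<7s+2y.\tag{18}$$
If $y>s/8$, then $\xi_{Q'}\le58\epsilon y\le y/4$, and hence
$$\|\widetilde\eta_{Q'}-\vartheta_Q\|_\infty-\frac s{16}\ge\frac{3y}4-\frac s{16}\ge\frac s{32}.$$
The second inequality in (13), followed by (12) and (17), now yields
$$\nu_*\big\{Q'\in\mathcal B(Q,3\rho_Q):\|\bar\eta_{Q'}-\vartheta_Q\|_\infty>s/8\big\}\le\frac{Cz\rho_Q^d}{ns^2\pi^\theta}\le C_2\frac u\pi\,\nu_*(\mathcal B(Q,\rho_Q)),$$
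where $C_2\ge1$ does not depend on $\pi$.

Suppose that $\pi\ge2C_2u$. We apply Lemma C.3 to $\nu_*$ and the map $Q\mapsto\bar\eta_Q$, with $r=s/8$ and $\varepsilon=C_2u/\pi$. Inequality (18) does not use typicality, so we may take $\mathcal G=\{Q':g_{Q'}<8s\}$. By (11), the lemma gives $\nu(\mathcal S_\pi')\lesssim(u/\pi)s^{\beta'}$. Combining this with (16) and $P(Q)=\pi_Q^\theta\nu(Q)$, we obtain
$$\mathbb E_{S_n}\sum_{Q\in\mathcal S_\pi}P(Q)\lesssim u\,\pi^{\theta-1}s^{\beta'}.$$

Since $\theta<1$, the sum of these bounds over $\pi=2^l\cdot2C_2u$, $l\ge0$, is $O(u^\theta s^{\beta'})$. The exceptional cells with $\pi_Q<2C_2u$ satisfy $P(Q)\lesssim u^\theta\nu(Q)$, so by (11) their total mass obeys the same bound. This completes the proof of (14).

### B.5. Step 5: summation over the size of the loss

If $\ell(x)>0$, then $g(x)\le\ell(x)$. Using (A2), Lemma B.1 and (14), we get
$$\mathbb E_{S_n}\mathcal E(\widehat f)\le t_0P(g(X)<t_0)+\sum_{t\ge t_0}2t\sum_{s\ge t}\mathbb E_{S_n}P(E_s)\lesssim t_0^{1+\beta}+\sum_{s\ge t_0}s^{1+\beta'}u_s^\theta.$$
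Since $(1+\beta)/\gamma=2+d/\alpha+\beta/q$,
$$s^{1+\beta'}u_s^\theta=(z/n)^\theta\,s^{(1+\beta)(1-\theta/\gamma)}.$$
The exponent of $s$ is negative, uniformly on $\Theta$. The sum over powers of two is therefore of the order of its first term, which is $(z/n)^\gamma\asymp t_0^{1+\beta}$. ∎

## Appendix C. Auxiliary results

**Lemma C.1.** *Fix a local aggregator of size $K$, weighted or not, together with a test point, a design and $\bar\Delta\in(0,1)$. There is a subspace $V\subset\mathbb R^n$ of dimension at most $K$ with the following property.*

*Let $\mu^0,\mu^1\in[-1/2,1/2]^n$ satisfy $\|\mu^1-\mu^0\|_\infty\le\bar\Delta$. For $e=0,1$, let $p_e$ be the probability of predicting class 1 when the labels are independent signs with mean vector $\mu^e$. Then there are $\widetilde p_0,\widetilde p_1\in[0,1]$ such that*
$$|p_e-\widetilde p_e|\lesssim K\varepsilon_n^{-3}\bar\Delta^{1/4},\qquad\mathcal K(\widetilde p_1,\widetilde p_0)\le\|\Pi_V(\mu^1-\mu^0)\|^2.$$

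*Proof.* Put $\delta=\mu^1-\mu^0$. We modify the laws of the observations and let $\widetilde p_e$ be the resulting probabilities of predicting class 1.

*Unweighted case.* Let $V$ be spanned by the indicator vectors of the groups. In the groups of size at most $\bar\Delta^{-1/2}$, draw the labels according to $\mu^0$ under both hypotheses. This costs at most $K\bar\Delta^{1/2}$ in total variation.

For the other groups we use Theorem 7.1 of [10]. It states that a sum of independent Bernoulli variables with variance $\sigma^2$ is within $7.6/\sigma$ in total variation of a normal variable with the same mean and variance, rounded to the nearest integer. The count of class 1 in $I_k$ has variance at least $3|I_k|/16$, so this replacement costs $O(\bar\Delta^{1/4})$ per group.

The ratio of the variances under the two hypotheses is $1+O(\bar\Delta)$. Using the variance under $\mu^0$ in both cases costs a further $O(\bar\Delta)$ per group. The divergence between the resulting Gaussian vectors is at most
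$$\sum_{k:\,I_k\ne\emptyset}\frac{\big(\frac12\sum_{i\in I_k}\delta_i\big)^2}{2\cdot3|I_k|/16}=\frac23\|\Pi_V\delta\|^2.$$
The data processing inequality gives the claim.

*Weighted case.* Only two classes occur, so the observations are equivalent to $WY+\sqrt2\,\varepsilon_n\xi$, with $\xi$ standard normal in $\mathbb R^K$, together with independent noise. Given $Y$, the probability of predicting class 1 is therefore $F(WY)$, where $F$ is a Gaussian smoothing of a $[0,1]$-valued function. The derivatives of $F$ of orders two and three along unit vectors are $O(\varepsilon_n^{-3})$.

The columns $w_i$ of $W$ satisfy $\sum_i\|w_i\|^2=K$. At most $K\bar\Delta^{-1/2}$ of them have norm greater than $\bar\Delta^{1/4}$. Draw the corresponding labels according to $\mu^0$, at a cost of at most $K\bar\Delta^{1/2}$.

Replace the other labels, one at a time, by independent normal variables with mean $\mu_i^e$ and variance $1-(\mu_i^0)^2$. The first moments agree, and the second moments differ by at most $\bar\Delta$. By Taylor's formula, as in Lindeberg's method, the total change in $\mathbb EF$ is at most a constant times
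$$\varepsilon_n^{-3}\sum_{i:\,\|w_i\|\le\bar\Delta^{1/4}}\big(\bar\Delta\|w_i\|^2+\|w_i\|^3\big)\le2K\varepsilon_n^{-3}\bar\Delta^{1/4}.$$

Let $W'$ be $W$ with the long columns set to zero, and let $V$ be its row space. The two Gaussian parts have means $W'\mu^e$ and a common covariance that dominates $\frac34W'W'^\top$. Their divergence is at most $\frac23\|\Pi_V\delta\|^2$, and data processing again gives the claim. ∎

The next lemma shows that the minimal mass assumption passes to powers of the density. The proof adapts the classical argument for powers of harmonic functions; see [11].

**Lemma C.2.** *Under (A3), for all $a\in(0,1)$, $x\in\mathbb R^d$ and $r\le r_0$,*
$$\int_{B(x,r)}p^a\ge c_a\,p(x)^ar^d,\qquad c_a=\varkappa2^{-d/a}.$$

*Proof.* Denote the integral by $A$ and put
$$H=\sup_{\|y-x\|<r}(r-\|y-x\|)^{d/a}p(y).$$
This is finite because (A3) implies $p\le1/(\varkappa r_0^d)$. We may assume that $H>0$.

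Take $y$ with $\varrho=(r-\|y-x\|)/2>0$. On $B(y,\varrho)$ we have $p\le H\varrho^{-d/a}$, so
$$\varkappa\,p(y)\varrho^d\le\int_{B(y,\varrho)}p\le(H\varrho^{-d/a})^{1-a}A.$$
Equivalently, $\varkappa\,p(y)\varrho^{d/a}\le H^{1-a}A$. Taking the supremum over $y$ gives $c_aH\le H^{1-a}A$. Hence $A\ge c_aH^a\ge c_ar^dp(x)^a$. ∎

We use the following form of Vitali's greedy selection. Given finitely many blocks of one level, go through them in order of decreasing radius and keep each block that is disjoint from those already kept. Every original block is then contained in the triple $\mathcal B(Q,3\rho)$ of a kept block $\mathcal B(Q,\rho)$.

**Lemma C.3.** *Let $\nu$ be a locally finite measure on the cells of one level, and let $\varphi$ map these cells to a normed space. Let $r>0$ and $\varepsilon\le1/2$, and let $\mathcal S,\mathcal G$ be sets of cells, with $\mathcal S$ finite. Suppose that each $Q\in\mathcal S$ has a block $\mathcal B_Q=\mathcal B(Q,\rho_Q)$, with triple $\mathcal B_Q^*$, and a vector $\vartheta_Q$. Put $\mathcal U_Q=\{Q':\|\varphi(Q')-\vartheta_Q\|\le r\}$, and assume that*
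$$\|\varphi(Q)-\vartheta_Q\|>3r,\qquad\nu(\mathcal B_Q^*\setminus\mathcal U_Q)\le\varepsilon\,\nu(\mathcal B_Q),\qquad\mathcal U_Q\subset\mathcal G.$$
*Then $\nu(\mathcal S)\le4\varepsilon\,\nu(\mathcal G)$.*

*Proof.* The second assumption implies $\nu(\mathcal B_Q)\le2\nu(\mathcal B_Q\cap\mathcal U_Q)$. Apply the greedy selection to the blocks $\mathcal B_Q$. For a kept block $\mathcal B_R$, let
$$\mathcal S_R=\{Q\in\mathcal S:\mathcal B_Q\subset\mathcal B_R^*\}.$$
These sets cover $\mathcal S$, and $\nu(\mathcal S_R\setminus\mathcal U_R)\le\varepsilon\nu(\mathcal B_R)$.

If $Q\in\mathcal S_R\cap\mathcal U_R$, then $\|\vartheta_Q-\vartheta_R\|>2r$, so $\mathcal U_Q$ and $\mathcal U_R$ are disjoint. Apply the greedy selection a second time, to the blocks of these cells, and let $\mathcal T$ be the set of kept centers. The sets $\mathcal B_Q^*\setminus\mathcal U_Q$, $Q\in\mathcal T$, cover $\mathcal S_R\cap\mathcal U_R$. The sets $\mathcal B_Q\cap\mathcal U_Q$, $Q\in\mathcal T$, are disjoint subsets of $\mathcal B_R^*\setminus\mathcal U_R$. Therefore
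$$\nu(\mathcal S_R\cap\mathcal U_R)\le2\varepsilon\sum_{Q\in\mathcal T}\nu(\mathcal B_Q\cap\mathcal U_Q)\le2\varepsilon\,\nu(\mathcal B_R^*\setminus\mathcal U_R)\le\varepsilon\,\nu(\mathcal B_R).$$
Thus $\nu(\mathcal S_R)\le2\varepsilon\nu(\mathcal B_R)\le4\varepsilon\nu(\mathcal B_R\cap\mathcal G)$. Summing over the disjoint blocks $\mathcal B_R$ proves the lemma. ∎
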